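# The Exact Regret of Learning in Constrained MDPs with One Policy per Long Episode

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learners for irreducible constrained Markov decision processes (CMDPs) that hold one policy from a finite class throughout each episode of a predetermined schedule. With doubling episodes, the best order of expected regret attainable on every instance is $T/(\log T\cdot\log\log T\cdot\log\log\log T\cdots)$. In particular, the logarithmic bound stated by Singh (2021) for Reward Biased Maximum Likelihood Estimation (RBMLE) is false. For regret without cancellations, we find the exact asymptotic constant for doubling, polynomial and $(\log T)^a$ episode lengths with $a>1$. It is the value of an integer covering problem, and involves no Kullback–Leibler divergence.

## 1. Introduction

A controlled Markov chain has finite state and action sets $X,U$ and unknown transition probabilities $p(x,y,u)$. Action $u$ in state $x$ earns a known reward $r(x,u)\in[0,1]$ and incurs a known cost $c(x,u)\in[0,1]$. Write $\bar r(\pi,p)$ and $\bar c(\pi,p)$ for their long-run averages under a stationary policy $\pi$. Given a finite class $\Pi_F$ of stationary randomized policies, the benchmark is

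$$r^\star(p):=\max\{\bar r(\pi,p):\pi\in\Pi_F,\ \bar c(\pi,p)\le c_{ub}\}.$$

The RBMLE algorithm of Singh (2021) uses one policy from $\Pi_F$ throughout its $k$-th episode, which lasts $2^k$ steps. Its regrets are claimed to be $O(\log T)$. We ask how well any algorithm can do with episodes of prescribed lengths $\ell_k$.

Let $T_k:=\ell_1+\dots+\ell_k$. Let $\Lambda$ be the product of all iterated logarithms that exceed one:

$$\Lambda(x):=1\quad(x\le e),\qquad \Lambda(x):=\log x\cdot\Lambda(\log x)\quad(x>e).$$

Theorem 5 shows that, under Assumption 1, the optimal regret of a consistent learner is $(W(p)+o(1))\Psi(T)$ in the limsup sense. Here $W(p)$ is the least total loss of a set of policies whose transition laws prove that some policy is optimal, and $\Psi$ is as follows.

| Episode lengths | Asymptotic value of $\Psi(T)$ |
|---|---|
| $\ell_k=2^k$ | $\dfrac{\log 2}{2}\cdot\dfrac{T}{\Lambda(T)}$ |
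| $\ell_k\sim T_k^\beta$, $0<\beta<1$ | $\dfrac{T^\beta}{\beta\,\Lambda(T)}$ |
| $\ell_k\sim(\log T_k)^a$, $a>1$ | $\dfrac{(\log T)^a}{a\log a\cdot\log\log T}$ |

One learner attains this constant at every $p$, including those with tied policies or an exactly tight constraint. Unless $W\equiv0$, logarithmic regret on every instance is possible if and only if $\ell_k=O(\log k)$ (Theorem 8). For finite parameter sets we also find the constant when $\ell_k\sim\gamma\log k$ (Theorem 9).

The closest earlier results are those of Lai and Robbins (1985), Agrawal et al. (1989) and Graves and Lai (1997). With unrestricted switching, they obtain regret $\log T$ times the value of a linear program in KL divergences. Agrawal et al. (1988) retain the Lai–Robbins constant while playing in slowly growing blocks. Batched bandits (Perchet et al., 2016) may divide a batch among arms, and switching budgets (Simchi-Levi and Xu, 2019) allow short trials. Neither is possible here. Boone and Gaujal (2025) study the long suboptimal stretches caused by doubling visit counts, a rule that is compatible with logarithmic regret (Jaksch et al., 2010).

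## 2. System Model

**Assumption 1.** The parameter $p$ belongs to a known semi-algebraic set $\Theta$ of transition kernels with a common support. Under each $\theta\in\Theta$, every policy in $\Pi_F$ induces an irreducible chain, and at least one is feasible.

A set is semi-algebraic if membership is determined by the signs of finitely many polynomials. Finite sets qualify. So does the set of all feasible kernels with a given support and a given lower bound $p_{\min}$ on their nonzero entries.

The lengths $\ell_k$ are nondecreasing and unbounded, and $k(t)$ denotes the episode containing time $t$. A *learner* chooses $\pi_k\in\Pi_F$ at the start of episode $k$, using the history and private randomness. Let $m:=|\Pi_F|$, and let $\Pi^\star(p)$ be the set of feasible policies attaining $r^\star(p)$. Constants in asymptotic statements may depend on the instance.

**Learning Regrets:** Fix $\lambda>0$. The loss of a policy and the regret of a learner are

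$$w(\pi,p):=(r^\star(p)-\bar r(\pi,p))^++\lambda(\bar c(\pi,p)-c_{ub})^+,\qquad \mathcal R(T;p):=\mathbb E_p\sum_{t=1}^T w(\pi_{k(t)},p).$$

The loss vanishes exactly on $\Pi^\star(p)$. Positive parts prevent cancellations, as in Efroni et al. (2020).

Singh (2021) uses the signed regrets $\mathcal R_r(T)=Tr^\star(p)-\sum_t r(x(t),u(t))$ and $\mathcal R_c(T)=\sum_t c(x(t),u(t))-T\tilde c_{ub}$, where $\tilde c_{ub}\ge c_{ub}$. The Poisson equation, applied in each episode, gives

$$\mathbb E_p\mathcal R_r(T)=\mathbb E_p\sum_{t=1}^T\big(r^\star(p)-\bar r(\pi_{k(t)},p)\big)+O(k(T)),\tag{1}$$

and similarly for costs. On the doubling schedule, both expected signed regrets are therefore at most $O(\mathcal R(T;p)+\log T)$.

**Definition (Certificate).** For $S\subseteq\Pi_F$, let $Z(S)$ be the set of pairs $(x,u)$ such that some policy in $S$ takes $u$ in $x$ with positive probability. The set $S$ *certifies* $\pi\in S$ at $p$ if $\pi\in\Pi^\star(q)$ for every $q\in\Theta$ that agrees with $p$ on $Z(S)$. It is a *certificate* if it certifies some policy. Put

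$$W(p):=\min\Big\{\sum_{\pi\in S}w(\pi,p):S\text{ is a certificate at }p\Big\}.$$

The whole class $\Pi_F$ is always a certificate.

**Definition (Clock).** For a positive sequence $h$, let $\Psi(T):=\sum_{t\le T}h_{k(t)}$. We call $h$ a *clock* for the schedule if

$$\lim_{j\to\infty}\ \sum_{j<k\le\exp(\kappa\ell_j)}h_k=1\qquad\text{for every }\kappa>0,\tag{2}$$

and if $h_{k+1}/h_k\to1$, $\Psi(T_k)=o(\ell_k)$, and $k^{-2}\le h_k\le k^{-1}$ for large $k$.

**Definition (Consistency).** A learner is *consistent* if for each $q\in\Theta$ there is an $\epsilon\in(0,1]$ with $\mathcal R(T_k;q)=O(T_kk^{-\epsilon})$.

On the doubling schedule this requires only regret $O(T/(\log T)^\epsilon)$. On the other two schedules it requires $O(T^{1-\epsilon})$ for some $\epsilon>0$.

## 3. The Certificate-Based Learning Algorithm

Let $h$ be a clock. By (2) and a diagonal argument, there are positive $\kappa_j\to0$ such that

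$$J(j):=\lfloor e^{\kappa_j\ell_j}\rfloor\quad\text{satisfies}\quad\sigma_j:=\sum_{j<k\le J(j)}h_k\to1.$$

Choose $j_0$ with $\sigma_j\ge1/2$ for $j\ge j_0$, and set

$$g_k:=h_k\sup\{1/\sigma_j:j\ge j_0,\ J(j)\ge k\}.$$

Then $g_k\sim h_k$, and $\sum_{j<k\le J(j)}g_k\ge1$ for $j\ge j_0$.

Choose $k_0\ge j_0$ with $g_k\le1/(2m+1)$ for $k\ge k_0$, and let $G_k:=\sum_{k_0\le i\le k}g_i$. Draw $\xi$ uniformly from $[0,1]$, once. Call episode $k\ge k_0$ a *tick* if $(G_{k-1},G_k]$ meets $\xi+\mathbb Z$. Writing $j^+$ for the tick that follows a tick $j$, we have

$$\mathbb P(k\text{ is a tick})=g_k,\qquad j+2m\le j^+\le J(j).\tag{3}$$

**The algorithm:** It plays arbitrarily until the first tick. From then on it stores a pair $(S,\pi)$ with $\pi\in S$. Policies and pairs are listed in a fixed order. If the $n$-th tick is episode $j$, it proceeds as follows, using the tests of Lemma 2 with tolerance $\kappa_j^{1/5}$.

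1. *Check.* If $n>1$, play each policy in $S$ for one episode, and test whether $S$ certifies $\pi$.
2. *Refresh.* Do this if $n=1$, if the check rejected, or if an independent coin with success probability $n^{-1/2}$ succeeds. Play each policy in $\Pi_F$ for one episode. Store the first pair that passes the test of "$S$ certifies $\pi$ and has total loss $W(p)$", or any pair if none passes.
3. *Exploit.* Play the stored $\pi$ until the next tick.

**Intuitive Description:** Playing a certificate at episode $j$ leaves an error probability exponentially small in $\ell_j$. At episode $k$ one can afford an error probability of about $1/k$. The certificate therefore expires when $\log k$ is of order $\ell_j$. By (2), this takes one unit of clock time whatever the error exponent is, which explains why divergences disappear.

The shift $\xi$ spreads the expense over horizons, as in randomized search on a line (Kao et al., 1996). Products of iterated logarithms are familiar from unbounded search (Bentley and Yao, 1976).

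## 4. Preliminary Results

**Lemma 1.** Each schedule in the table has a clock whose $\Psi$ has the stated asymptotics.

**Lemma 2.** Let $D$ be a semi-algebraic set of values of $p|_{Z(S)}$. Suppose each policy in $S$ is played for one episode of length at least $\ell$. There is a test of $p|_{Z(S)}\in D$, with a tolerance parameter $\delta$, whose error probability given the earlier history is at most $C\exp(-c_1\ell\delta^4)$ for all $\delta\le\delta_0$. The positive constants $C,c_1,\delta_0$ may depend on $p$, but the test does not.

These lemmas are proved in Sections 7 and 8. The functions $\bar r,\bar c$ are rational in the kernel. By the Tarski–Seidenberg theorem, quantifying over real variables preserves semi-algebraicity (Bochnak et al., 1998). Hence Lemma 2 applies to both statements tested by the algorithm.

Let $N_S(T)$ count the steps up to $T$ spent on policies outside $S$, and abbreviate $N:=N_{\Pi^\star(p)}$. The next lemma is the change of measure of Lai and Robbins.

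**Lemma 3.** Suppose $S\supseteq\Pi^\star(p)$ is not a certificate at $p$. There are $q\in\Theta$, $L\ge1$ and $C<\infty$ such that every learner satisfies

$$\mathbb P_p(N_S(T)\le n)\le Ce^{Ln}\,\mathcal R(T;q)/T\qquad\text{for }0\le n\le T/2.$$

*Proof.* Fix $\pi^\star\in\Pi^\star(p)$. Some $q$ agrees with $p$ on $Z(S)$ and has $\pi^\star\notin\Pi^\star(q)$. Policies in $S$ have the same reward and cost under both kernels. Thus $\pi^\star$ remains feasible, $r^\star(q)>r^\star(p)$, and no member of $S$ is optimal under $q$. It follows that $\mathbb P_q(N_S(T)\le n)\le C\mathcal R(T;q)/T$.

The likelihood ratio of $p$ to $q$ changes only while a policy outside $S$ is played. As the supports coincide, each such step multiplies it by at most some constant $e^L$. So the ratio is at most $e^{Ln}$ on the event in question. ∎

Define the average loss in episode $k$ by $\bar w_k:=(\mathcal R(T_k;p)-\mathcal R(T_{k-1};p))/\ell_k$.

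**Lemma 4.** For any positive sequence $h$ with divergent sum,

$$\limsup_{T\to\infty}\frac{\mathcal R(T;p)}{\Psi(T)}\ge\limsup_{n\to\infty}\frac{\sum_{k\le n}\bar w_k}{\sum_{k\le n}h_k}.$$

*Proof.* Let $C$ exceed the left side. Then $D_k:=\mathcal R(T_k;p)-C\Psi(T_k)$ is bounded above by some $D\ge0$. Since $\ell_k$ is nondecreasing, summation by parts gives

$$\sum_{k\le n}(\bar w_k-Ch_k)=\frac{D_n}{\ell_n}+\sum_{k<n}D_k\Big(\frac1{\ell_k}-\frac1{\ell_{k+1}}\Big)\le\frac D{\ell_1}.\qquad∎$$

## 5. Regret Analysis

**Theorem 5.** Let Assumption 1 hold, and let $h$ be a clock for the schedule.

(a) Every consistent learner satisfies $\limsup_T\mathcal R(T;p)/\Psi(T)\ge W(p)$ for every $p\in\Theta$.

(b) The algorithm of Section 3 is consistent and satisfies $\lim_T\mathcal R(T;p)/\Psi(T)=W(p)$ for every $p\in\Theta$.

*Proof of (a).* We may assume that $\mathcal R(T;p)=O(\Psi(T))$. Then $\mathbb E_pN(T_j)=o(\ell_j)$. Put

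$$j':=\lfloor e^{\ell_j}\rfloor,\qquad S_j:=\Pi^\star(p)\cup\{\pi_k:j<k\le j'\}.$$

By (2), $j'>j$ for large $j$.

Fix a non-certificate $S\supseteq\Pi^\star(p)$. Take $q,L$ from Lemma 3, let $\epsilon$ be the consistency exponent at $q$, and set $n:=\epsilon\ell_j/(2L)$. If $S_j=S$, then $N_S(T_{j'})\le N(T_j)$. Markov's inequality and Lemma 3 give

$$\mathbb P_p(S_j=S)\le\mathbb P_p(N(T_j)>n)+O\big(e^{\epsilon\ell_j/2}(j')^{-\epsilon}\big)\to0.\tag{4}$$

There are finitely many sets $S$, so $S_j$ is a certificate with probability tending to one. Therefore

$$\sum_{j<k\le j'}\bar w_k\ge W(p)-o(1),\qquad\text{whereas}\qquad\sum_{j<k\le j'}h_k\to1.$$

Sum over the consecutive windows $(j,j'],(j',j''],\dots$ and apply Lemma 4.

*Proof of (b).* Consider a tick at a large episode $j$. By Lemma 2, given $\xi$ and the past, the probability that some test at this tick errs is at most

$$C\exp(-c_1\kappa_j^{4/5}\ell_j)\le C\,J(j)^{-c_1\kappa_j^{-1/5}}\le J(j)^{-3}.\tag{5}$$

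We split $\bar w_k$ into two parts.

*(i) Loss during exploitation.* Condition on $\xi$, and let $j$ be the last tick up to $k$. By (3), $k\le J(j)$, so $j\to\infty$ with $k$, uniformly in $\xi$. If no test at that tick errs, the exploited policy is optimal. By (5), this part is $O(k^{-3})=o(h_k)$.

*(ii) Loss during checks and refreshes.* Let $(S^\star,\pi^\star)$ be the first pair such that $S^\star$ certifies $\pi^\star$ and has total loss $W(p)$. Condition on $\xi$, and suppose that episode $j$ is the $n$-th tick. Then $n\ge G_j-1\to\infty$ as $j\to\infty$. Each of the following has probability $1-o(1)$, uniformly in $\xi$:

- The coin succeeds at some tick numbered in $[n/2,n)$.
- The coin fails at tick $n$.
- No test errs at any tick numbered in $[n/2,n]$. Indeed, the $i$-th tick is an episode of index at least $i$, so (5) bounds the total error probability by $\sum_{i\ge n/2}i^{-3}$.

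When all three hold, tick $n$ consists of a check of $S^\star$ and no refresh. Let $w_i$ be the loss of the $i$-th member of $S^\star$, with $w_i:=0$ for $i>|S^\star|$. By (3), this part of $\bar w_k$ equals

$$\sum_{i=1}^{2m}g_{k-i+1}(w_i+o(1))=(W(p)+o(1))h_k.$$

Adding the two parts and summing over time proves the limit, because $\Psi(T)\to\infty$. Finally, Chebyshev's sum inequality gives $\Psi(T_k)=O(\sum_{j\le k}\ell_j/j)=O(T_k\log k/k)$. So the algorithm is consistent. ∎

We now return to signed regrets. Take $X=U=\{0,1\}$, $r(x,u)=x$, $c(x,u)=\mathbf 1\{x=u\}$ and $c_{ub}=4/5$. From either state, action $u$ leads to state $1$ with probability $\theta_u$. Consider the two kernels

$$p=(1/2,\,1/4),\qquad q=(1/2,\,3/4).$$

Let $\Pi_F$ be any finite class that contains the deterministic policies.

**Corollary 6.** Let $\ell_k=2^k$. In this example, every learner satisfies

$$\limsup_{T\to\infty}\frac{\Lambda(T)}T\,\mathbb E_\theta\mathcal R_r(T)>0\qquad\text{for }\theta=p\text{ or }\theta=q.$$

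Conversely, under Assumption 1, the algorithm of Section 3 keeps both expected signed regrets at most $O(T/\Lambda(T))$ on every instance.

*Proof.* Always playing $0$ is feasible under $p$, and uniquely maximizes the reward among all stationary policies. The same holds for always playing $1$ under $q$. Since $\Pi_F$ is finite, $w\le C(r^\star-\bar r)$ under both kernels. By (1), $\mathcal R(T;\theta)\le C\,\mathbb E_\theta\mathcal R_r(T)+O(\log T)$.

If the first claim failed, we would have $\mathcal R=o(\Psi)$ under both kernels, so the learner would be consistent on $\Theta=\{p,q\}$. But the kernels agree on action $0$, so $W(p)>0$. This contradicts Theorem 5(a). The converse follows from Theorem 5(b), (1) and its analogue for costs. ∎

The parameters of RBMLE can be chosen to suit both kernels at once. Corollary 6 therefore contradicts the logarithmic regret theorem of Singh (2021). Here we read its reward gap as the gap between the best and second-best policies, which is how its proofs use it.

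The failing step passes from $n(x,u;\tau_k)\le n_c$, at the start of an episode, to $n(x,u;T)\le n_c$. That episode alone can add order $2^k$ visits. The same step and schedule appear in Mete et al. (2021), and the example without its constraint applies there too. Their experiments end episodes by visit counts and are unaffected.

The upper bound of Theorem 5 cannot be made pathwise. If $W(p)>0$ and the regret is $o(T)$ throughout $\Theta$, Lemma 3 shows that $N(T)\to\infty$ almost surely. With doubling episodes, this means $N(T_k)\ge T_k/2$ infinitely often.

The next result shows that the obstruction is the length of the commitment, even when the switching times are free.

**Corollary 7.** In the setting of Theorem 5, suppose $\vartheta:=\liminf_k\ell_k/\ell_{k+1}>0$. Allow switches at arbitrary times, provided that a policy started at time $t$ is kept for at least $\ell_{k(t)}$ steps. Every consistent learner still has $\limsup_T\mathcal R(T;p)/\Psi(T)\ge\vartheta W(p)$. In particular, the optimal constant is unchanged for the last two schedules in the table.

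*Proof.* Lemmas 3 and 4 do not use the switching times. Let $S_j$ consist of $\Pi^\star(p)$ and the policies started in episodes $j+1,\dots,j'$, and take $n$ as in (4). We have $N(T_{j+1})\le n$ with probability $1-o(1)$, since $\ell_{j+1}=O(\ell_j)$. On this event, any non-optimal run started by time $T_j$ ends before $T_{j+1}$. Hence $N_{S_j}(T_{j'})\le n$, and $S_j$ is again a certificate with probability $1-o(1)$.

A run of $\pi$ started in episode $k$ contributes at least $w(\pi,p)\ell_k/\ell_{k+1}$ to the sum of the average losses of episodes $k$ and $k+1$. Sum over windows as before. ∎

## 6. Computational Issues

Computing $W(p)$ is NP-hard, already with two states. Let $\mathcal B$ be a family of nonempty sets that covers $\{1,\dots,n\}$. Take $X=\{0,1\}$, $U=\{0,\dots,n\}$, $r(x,u)=x$ and zero costs. Action $u$ leads to state $1$ with an unknown probability $\theta_u\in(0,1)$. Let $\Pi_F$ consist of the constant action $0$ and, for each $B\in\mathcal B$, the policy that is uniform on $B$.

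Put $p_0=1/2$ and $p_u=1/2-\Delta$ for $u\ge1$, where $\Delta=1/(4n)$. Every non-optimal policy has loss $\Delta$. A cover, together with action $0$, determines $p$ and so is a certificate. If some $u$ is uncovered, raising $\theta_u$ to $3/4$ gives each $B\ni u$ a reward of at least

$$1/2-\Delta+(1/4+\Delta)/n>1/2.$$

Thus $W(p)/\Delta$ is exactly the minimum size of a set cover. For the three pairs in $\{1,2,3\}$ it is $2$, although the fractional cover number is $3/2$. Boone and Maillard (2025) prove intractability for the logarithmic regret constant of communicating MDPs.

We make no efficiency claim for the algorithm of Section 3. Its guarantees are asymptotic and are not uniform in $p$.

## 7. Proof of Lemma 1

Let $\log^*x$ count the iterated logarithms of $x$ that exceed one. Outside a discrete set, $0\le x\Lambda'(x)/\Lambda(x)\le\log^*x/\log x\to0$. So $\Lambda$ is slowly varying. Define

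$$A(x):=\int_1^x\frac{dy}{y\Lambda(y)}.$$

Differentiation and $A(e)=1$ give $A(e^x)=A(x)+1$ for $x\ge1$. Also, $A(y)-A(x)\to0$ when $y\asymp x\to\infty$. For the first two schedules, comparison with the integral gives

$$\sum_{j<k\le e^{\kappa\ell_j}}\frac1{k\Lambda(k)}=2+A(\log(\kappa\ell_j))-A(j)+o(1).\tag{6}$$

*Doubling.* Here $\log(\kappa\ell_j)\asymp j$, so (6) tends to $2$. Take $h_k=1/(2k\Lambda(k))$. The lengths are geometric, so $\Psi(T)\sim Th_{k(T)}$. Now substitute $k(T)\sim\log T/\log2$.

*Polynomial.* Here $T_k^{1-\beta}\sim(1-\beta)k$, so $\ell_k$ is asymptotic to a multiple of $k^b$, where $b=\beta/(1-\beta)$. Since $\log(\kappa\ell_j)\asymp\log j$, (6) tends to $1$. Take $h_k=1/(k\Lambda(k))$. Slow variation gives $\Psi(T_k)\sim\ell_k/(b\Lambda(k))$, and $\Lambda(k)\sim(1-\beta)\Lambda(T_k)$.

*Polylogarithmic.* Here $\log T_k\sim\log k$. For large $k$, take $h_k=1/(\log a\cdot k\log k\log\log k)$. The sum in (2) is

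$$\frac{\log\log(\kappa\ell_j)-\log\log\log j}{\log a}+o(1)\to1.$$

Integration gives $\Psi(T_k)\sim(\log k)^a/(a\log a\cdot\log\log k)$.

In the last two cases, monotonicity extends the asymptotics to all $T$. The other conditions on a clock are immediate from these formulas. ∎

## 8. Proof of Lemma 2

We use a shrinking dead zone, as in Cover (1973). Membership in $D$ is determined by the signs of finitely many polynomials $f_i$. Let $\hat p$ be the empirical kernel from the given episodes. Assign $f_i$ the sign zero if $|f_i(\hat p)|\le\delta$, and the sign of $f_i(\hat p)$ otherwise. Polynomials are Lipschitz on the unit cube. So for small $\delta$, all signs are correct whenever $\hat p$ is within $\delta^2$ of $p$ on $Z(S)$.

By irreducibility, there is $\nu>0$ such that any $|X|$ consecutive steps of $\pi$ visit a given pair in $Z(\{\pi\})$ with conditional probability at least $\nu$. By a Chernoff bound, every pair in $Z(S)$ is visited at least $c_2\ell$ times, except with probability $Ce^{-c_2\ell}$, for some $c_2>0$.

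Successive transitions from a pair are i.i.d. By the maximal form of Hoeffding's inequality, a given empirical frequency deviates by more than $\delta^2$ at some sample size $n\ge c_2\ell$ with probability at most $2e^{-2c_2\ell\delta^4}$. A union bound completes the proof. ∎

## 9. Episodes of Logarithmic Length

**Theorem 8.** Let Assumption 1 hold, with $W(p)>0$ for some $p\in\Theta$. For any nondecreasing unbounded schedule, some learner has $\mathcal R(T;\theta)=O(\log T)$ for every $\theta\in\Theta$ if and only if $\ell_k=O(\log k)$.

*Proof. Necessity.* Choose $K$ with $\mathbb E_pN(T)\le K\log T$ for $T\ge2$. Since $W(p)>0$, Lemma 3 applies to $S=\Pi^\star(p)$. Take $n=4K\log T_{k-1}$ and $T=T_{k-1}^b$, with an integer $b>4KL+1$. Then $\mathbb P_p(N(T)\le n)\to0$, while $\mathbb P_p(N(T_{k-1})>n)\le1/4$.

So for large $k$, with probability at least $1/2$, a non-optimal episode of index at least $k$ begins by time $T$. In that case $N(2T)\ge\min(\ell_k,T)$. Hence $\min(\ell_k,T)\le2K\log(2T)$, which forces $\ell_k=O(\log T_{k-1})$. Since $T_{k-1}\le k\ell_k$, we get $\ell_k=O(\log k)$.

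*Sufficiency.* This is the usual argument by optimism (Jaksch et al., 2010). Let $p\in\Theta$ now be arbitrary, and let $n_k,\hat p_k$ be the visit counts and the empirical kernel before episode $k$. Let $\mathcal C_k$ contain those $\theta\in\Theta$ with

$$n_k(x,u)\,|\theta(x,y,u)-\hat p_k(x,y,u)|^2\le2\log T_k\quad\text{for all }x,y,u.$$

Play a policy that maximizes the index $\sup\{\bar r(\pi,\theta):\theta\in\mathcal C_k,\ \bar c(\pi,\theta)\le c_{ub}\}$. Hoeffding's inequality gives $\mathbb P_p(p\notin\mathcal C_k)=O(T_k^{-3})$, so these failures cost $O(1)$ in total.

If $p\in\mathcal C_k$, the chosen index is at least $r^\star(p)$. By continuity of $\bar r$ and $\bar c$, a non-optimal chosen policy must then use a pair with count at most $C\log T_k$.

Fix a pair. Among the first $j$ episodes, consider those whose policy uses it and which begin with its count at most $C\log T_j$. Together they contain at most $C\log T_j+\ell_j$ visits to it. Each supplies at least $\nu\lfloor\ell_k/|X|\rfloor$ visits in conditional expectation, with $\nu$ as in Section 8. So their expected total length is $O(\log T_j+\ell_j)=O(\log T_j)$. Sum over pairs. ∎

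For the boundary case, let $\Theta$ be finite, and identify kernels that agree on $Z(\Pi_F)$. Let $\mu_\pi$ be the stationary state–action law of $\pi$ under $p$, and put

$$I_\pi(q):=\sum_{x,u}\mu_\pi(x,u)\,KL\big(p(x,\cdot,u),q(x,\cdot,u)\big).$$

Let $B(p)$ contain those $q$ that agree with $p$ on $Z(\Pi^\star(p))$ and have $r^\star(q)>r^\star(p)$.

A *plan* is a periodic, locally finite list of entries $(s_i,\pi^i)\in\mathbb R\times\Pi_F$. Position $s$ represents episode $\exp(e^s)$. The *rate* of a plan is $\gamma$ times the total loss of the entries in one period, divided by the period. A plan is *valid* for $p$ if

$$\inf_{s\in\mathbb R}\ \gamma\sum_{i:\,s_i<s}e^{s_i-s}I_{\pi^i}(q)>1\qquad\text{for all }q\in B(p).\tag{7}$$

Let $C_\gamma(p)$ be the infimum of the rates of valid plans.

**Theorem 9.** Let Assumption 1 hold with $\Theta$ finite, and let $\ell_k\sim\gamma\log k$ with $\gamma>0$.

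(a) If $\mathcal R(T;q)=O(T^\epsilon)$ for all $q\in\Theta$ and $\epsilon>0$, then $\limsup_T\mathcal R(T;p)/\log T\ge C_\gamma(p)$ for every $p$.

(b) For each $\epsilon>0$, some learner has $\limsup_T\mathcal R(T;p)/\log T\le C_\gamma(p)+2\epsilon$ for every $p$.

For example, suppose that $B(p)$ is nonempty and only one policy $\pi$ is non-optimal. With $d:=\min_{q\in B(p)}I_\pi(q)$,

$$C_\gamma(p)=\frac{\gamma\,w(\pi,p)}{\log(1+\gamma d)}.$$

Indeed, the sum $y(s)=\gamma\sum_{s_i<s}e^{s_i-s}$ over the entries of $\pi$ must exceed $1/d$. Its logarithm falls at unit speed and rises by less than $\log(1+\gamma d)$ per entry, which gives the lower bound. Equal spacing $z$ gives $\inf y=\gamma/(e^z-1)$, which gives the upper bound. As $\gamma\to0$ the formula tends to the Lai–Robbins constant $w/d$. As $\gamma\to\infty$ it is asymptotic to $\gamma w/\log\gamma$, which is free of $d$.

*Proof.* Let $\mathcal L_k(p,q)$ be the log-likelihood ratio after $k$ episodes, and let $V_k(q):=\sum_{i\le k}\ell_iI_{\pi_i}(q)$. For each $\zeta>0$ there is an integrable $Y\ge0$ with

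$$|\mathcal L_k(p,q)-V_k(q)|\le\zeta V_k(q)+Y\qquad\text{for all }k,q.\tag{8}$$

To see this, note that policies with $I_\pi(q)=0$ contribute nothing. Let $t_\pi$ be the time spent so far on any other policy $\pi$. By the Poisson equation, its contribution to $\mathcal L_k-V_k$ is $O(1)$ per episode of $\pi$, plus a bounded-increment martingale $M$ that moves only while $\pi$ is played. For any $\zeta'>0$, the first term is at most $\zeta't_\pi+O(1)$, because $\ell_k\to\infty$. For small $z>0$, the processes $\exp(\pm zM-z\zeta't_\pi)$ are supermartingales, so $\sup(|M|-\zeta't_\pi)$ has an exponential tail. This proves (8).

*(a)* We may assume that $B(p)$ is nonempty. For $q\in B(p)$ and small $\epsilon>0$,

$$\mathbb P_p\big(\mathcal L_k(p,q)\le(1-2\epsilon)\log k\big)\le\mathbb P_p\big(N(T_k)>T_k/2\big)+k^{1-2\epsilon}\,\mathbb P_q\big(N(T_k)\le T_k/2\big)=O(k^{-\epsilon}).$$

Apply Borel–Cantelli along $k=2^i$, then (8) and the monotonicity of $V_k$. Almost surely, $V_k(q)\ge(1-o(1))\log k$. Fix such a sample path. For the entries $(\log\log k,\pi_k)$ with $k\ge3$, the expression in (7) is at least $1-o(1)$ as $s\to\infty$.

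We turn this list into a valid plan. First add every policy at each multiple of a large number $H$. This raises the expression by a fixed positive amount, so it stays bounded away from $1$ from above for all large $s$. Add finitely many entries at $0$ to make this hold for all $s>0$. Now, for every $n$, repeating the entries in $[0,nH)$ periodically gives a valid plan. Letting $n\to\infty$ and then $H\to\infty$ yields

$$\liminf_k\frac{\sum_{i\le k}w(\pi_i,p)}{\log\log k}\ge\frac{C_\gamma(p)}\gamma.$$

Fatou's lemma and Lemma 4 with $h_k=1/(k\ell_k)$ give (a).

*(b)* For each $\theta$, choose a valid plan $P_\theta$ of rate at most $C_\gamma(\theta)+\epsilon$. Choose $\eta>0$ so that all their infima in (7) exceed $1+2\eta$. Let $P_0$ be a plan that contains every policy and has rate at most $\epsilon$ under every kernel. Shift each plan by a uniformly random fraction of its period.

In order of position, assign each entry at $s\ge0$ to the first free episode $k\ge\exp(e^s)$. The delay is $O(s+1)$ episodes. In episode $k$, let $\hat\theta$ be the maximum likelihood estimate, and use the first rule that applies:

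1. If the episode holds an entry of $P_0$ or $P_{\hat\theta}$, play it.
2. If $\mathcal L_{k-1}(\hat\theta,q)<(1+\eta)\log k$ for some $q$ with $\Pi^\star(\hat\theta)\not\subseteq\Pi^\star(q)$, play the policy used for the fewest steps so far.
3. Play the least-used member of $\Pi^\star(\hat\theta)$.

Because $P_0$ is always followed, (8) shows that $\hat\theta=p$ eventually, almost surely. We bound the loss of each rule up to episode $k$.

*Rule 1.* All entries together occupy $O(\log k)$ steps, deterministically. Entries of $P_\theta$ with $\theta\ne p$ are played finitely often, so they cost $o(\log k)$ by dominated convergence. The uniform shifts bound the expected loss of $P_p$ and $P_0$ by

$$(C_\gamma(p)+2\epsilon+o(1))\int_0^{\log\log k}e^s\,ds\le(C_\gamma(p)+2\epsilon+o(1))\log k.$$

*Rule 2.* By (8), this rule applies only if some policy has been used for $O(\log k+Y)$ steps. So it occupies $O(\log k+Y)$ steps in total. Almost surely, Rule 3 therefore gives each optimal policy a number of steps growing faster than $\log k$.

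Consider any $q$ with $\Pi^\star(p)\not\subseteq\Pi^\star(q)$. If $q$ differs from $p$ on $Z(\Pi^\star(p))$, then $V_k(q)/\log k\to\infty$. Otherwise $q\in B(p)$, and (7) gives $V_k(q)\ge(1+2\eta-o(1))\log k$. By (8), Rule 2 applies finitely often, almost surely. Dominated convergence bounds its expected loss by $o(\log k)$.

*Rule 3.* A loss in episode $i$ requires $\mathcal L_{i-1}(\theta,p)\ge(1+\eta)\log i$ for some $\theta$. By Markov's inequality, this has probability at most $|\Theta|\,i^{-1-\eta}$. The total expected loss is $O(1)$.

Since $\log T_k\sim\log k$, adding the three bounds proves (b). ∎

## References

- R. Agrawal, M. Hegde and D. Teneketzis (1988). Asymptotically efficient adaptive allocation rules for the multiarmed bandit problem with switching cost. *IEEE Trans. Automat. Control* 33.
- R. Agrawal, D. Teneketzis and V. Anantharam (1989). Asymptotically efficient adaptive allocation schemes for controlled Markov chains: finite parameter space. *IEEE Trans. Automat. Control* 34.
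- J. Bentley and A. Yao (1976). An almost optimal algorithm for unbounded searching. *Inform. Process. Lett.* 5.
- J. Bochnak, M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.
- V. Boone and B. Gaujal (2025). Logarithmic regret of exploration in average reward Markov decision processes. arXiv:2502.06480.
- V. Boone and O.-A. Maillard (2025). The regret lower bound for communicating Markov decision processes. arXiv:2501.13013.
- T. Cover (1973). On determining the irrationality of the mean of a random variable. *Ann. Statist.* 1.
- Y. Efroni, S. Mannor and M. Pirotta (2020). Exploration-exploitation in constrained MDPs. arXiv:2003.02189.
- T. Graves and T. L. Lai (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35.
- T. Jaksch, R. Ortner and P. Auer (2010). Near-optimal regret bounds for reinforcement learning. *JMLR* 11.
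- M.-Y. Kao, J. Reif and S. Tate (1996). Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem. *Inform. and Comput.* 131.
- T. L. Lai and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.
- A. Mete, R. Singh, X. Liu and P. R. Kumar (2021). Reward biased maximum likelihood estimation for reinforcement learning. *L4DC*; arXiv:2011.07738.
- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg (2016). Batched bandit problems. *Ann. Statist.* 44.
- D. Simchi-Levi and Y. Xu (2019). Phase transitions in bandits with switching constraints. arXiv:1905.10825.
- R. Singh (2021). Reward biased maximum likelihood estimation for learning in constrained MDPs. arXiv:2105.13919.
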